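# Fixing the paths in advance makes robust flow decomposition NEXP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Stinzendörfer, Schiewe and Oliveira proposed two adjustable models for robust flow decomposition. In the more adjustable model (MA), only the number of paths is chosen before the scenario is known. In the less adjustable model (LA), the paths are chosen in advance and only their weights may react. We determine the complexity of both models under budgeted uncertainty: MA is $\Pi_2^p$-complete, whereas LA is NEXP-complete, even without upper bounds and even with real weights. With a single finite upper bound, LA is NEXP-hard to approximate within $2^{|E|^{1-\varepsilon}}$, although taking all paths achieves $2^{|E|}$. This excludes polynomial-time algorithms and efficiently constructible mixed-integer formulations without any complexity assumption. For real weights, the threshold of NEXP-hardness is instead polynomial in $|E|$, unless EXP = NEXP.

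## 1 Introduction

Decomposing a flow into few weighted paths is a basic task in network optimization. The paths may stand for vehicle routes or RNA transcripts, and their weights for capacities or abundances. Since the required flow is rarely known exactly, Stinzendörfer, Schiewe and Oliveira [1] introduced robust versions of this task. They showed that strict robustness reduces to a single worst-case scenario, and they proposed the two adjustable formulations MA and LA. In transportation terms, MA fixes the fleet size before the demand is observed, while LA also fixes the routes.

In terms of flexibility, LA lies between strict robustness and MA. Yet it was much harder to solve than MA in the experiments of [1], which use scenarios sampled from a budgeted uncertainty set. This raises the question studied here: *how hard is it to fix the paths in advance if the whole budgeted set has to be covered?*

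One might expect $\Sigma_3^p$, the usual class for two-stage robust problems. However, although each scenario needs few paths, the pool from which they are drawn can be exponentially large. We show that such a pool can encode the strategies of two provers, and that a budgeted uncertainty set can act as their verifier.

Our contributions are the following:

- we prove that LA is NEXP-complete and NEXP-hard to approximate within $2^{|E|^{1-\varepsilon}}$ for every $\varepsilon>0$, which gives unconditional lower bounds (Theorem 16 and Corollary 17),
- we show that with real weights LA is NEXP-hard to approximate within $|E|^c$ for some $c>0$, while a factor of $O(|E|^2)$ can be achieved in deterministic exponential time (Theorems 20 and 21),
- we show that both variants remain NEXP-complete without upper bounds (Theorem 22),
- and we prove that MA is $\Pi_2^p$-complete (Theorem 23).

Section 2 discusses earlier work, and Section 3 states the problems. Section 4 contains the main construction, which is applied to LA in Section 5. Section 6 treats MA, and Section 7 concludes.

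## 2 Literature review

### 2.1 Flow decomposition

Minimum flow decomposition is strongly NP-hard [2] and hard to approximate [3]. Even assigning integer weights to prescribed paths is NP-hard [4]. On the other hand, $|E|$ paths always suffice. Hence the problem belongs to NP and has compact integer programming formulations [5], on which the models of [1] are built. For MA and LA, we know of no earlier hardness result beyond the NP-hardness inherited from a single scenario.

Preselected paths with adjustable weights also occur in semi-oblivious routing, where few paths suffice for a polylogarithmic loss in congestion [6]. In LA, the bounds have to be met exactly.

### 2.2 Complexity of adjustable robust optimization

Budgeted uncertainty is due to [7], and adjustable robustness to [8]. For two-stage network flows, the separation problem is NP-hard [9]. Many two-stage combinatorial problems with budgeted uncertainty are $\Sigma_3^p$-complete [10, 11], and they become PSPACE-complete when the number of stages is part of the input [12]. The classification in [13] places two-stage linear and integer programs with bounded sets and decision-independent uncertainty in $\Sigma_3^p$.

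In these classifications, a first-stage decision has polynomial size. LA has two stages, but no such size bound. In this respect it is closer to the question of how many policies are needed in $K$-adaptability [14].

### 2.3 Succinct problems and two-prover games

NP-complete problems typically become NEXP-complete when their input is described by a circuit [15]. In our case the network is given explicitly, and the uncertainty set is a box with one additional inequality. The main work is to make this set simulate a circuit (Lemma 9).

We combine this with several known tools: the PCP theorem for NEXP [16, 17], parallel repetition [18], and Karp's reduction to the clique problem [19]. Lemma 14 is the usual list-decoding argument for label cover, and the subset test in Lemma 19 adapts the set cover reduction of Lund and Yannakakis [20]. Theorem 21 applies the hitting-set view of polyhedral separation due to Mitchell and Suri [21].

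## 3 Adjustable robust flow decomposition

Let $G=(V,E)$ be a directed acyclic graph with source $s$ and sink $t$, in which every edge lies on an $s$-$t$-path. Parallel edges are allowed. We write $\mathbb N=\{0,1,\dots\}$ and $z(X)=\sum_{x\in X}z_x$. Numbers are encoded in binary.

**Definition 1 (Instance).** An instance consists of $G$, upper bounds $f^u\in(\mathbb N\cup\{\infty\})^E$, vectors $\underline f\le\bar f$ in $\mathbb N^E$, and a budget $\Gamma\in\mathbb N$. Its *scenarios* are the vectors of lower bounds in
$$\mathcal U(\Gamma)=\Big\{\xi\in\mathbb N^E:\ \underline f\le\xi\le\bar f,\ \ \sum_{e\in E}(\xi_e-\underline f_e)\le\Gamma\Big\}.$$

A *pool* is a set $\mathcal P$ of $s$-$t$-paths. Weights $w\in\mathbb N^{\mathcal P}$ are *feasible* for $\xi$ if
$$\xi_e\le\sum_{P\in\mathcal P:\,e\in P}w_P\le f^u_e\qquad\text{for all }e\in E.$$
Let $W(\mathcal P,\xi)$ be the minimum total of feasible weights, or $\infty$ if there are none. Put $W(\mathcal P)=\max_{\xi\in\mathcal U(\Gamma)}W(\mathcal P,\xi)$.

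**Problem 2 (LA [1]).** Minimize $|\mathcal P|+W(\mathcal P)$ over all pools.

**Problem 3 (MA [1]).** Minimize $Y+W$ such that every scenario $\xi$ has a pool $\mathcal P_\xi$ with $|\mathcal P_\xi|\le Y$ and $W(\mathcal P_\xi,\xi)\le W$.

We write $W_{\mathbb R}$ and $\mathrm{LA}_{\mathbb R}$ when nonnegative real weights are allowed, and we use the problem names for their optimal values as well. The decision versions ask whether the value is at most a given $\Theta$. Hardness of approximation within a factor $\mu$ means hardness of distinguishing a value at most $\Theta$ from a value greater than $\mu\Theta$.

**Remark 4.** As in the naive approach of [1], a path of the pool may stay unused in a scenario. The programs in [1] contain an a priori bound $\overline K$ on the number of paths, which we take large enough not to restrict the optimum. They also allow uncertain upper bounds. Our hardness results do not need these, and our membership proofs and Theorem 21 extend to them unchanged. If the scenarios are listed explicitly instead, both problems are in NP.

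**Lemma 5.** *LA and $\mathrm{LA}_{\mathbb R}$ belong to NEXP.*

*Proof.* There are at most $2^{|E|}$ paths and exponentially many scenarios. Guess a pool. For each scenario, guess integer weights of total at most $\Theta-|\mathcal P|$ and check them, or solve a linear program in the real case. ∎

A set $S\subseteq V$ is *closed* if $s\in S$, $t\notin S$, and no edge enters $S$. Every $s$-$t$-path then contains exactly one edge of the set $\delta^+(S)$ of edges leaving $S$. We use the min-flow max-cut theorem in the following form.

**Lemma 6 (see [22, Chapter 14]).** *For lower bounds $l\in\mathbb N^E$ and no upper bounds, the minimum total weight of integer-weighted $s$-$t$-paths meeting $l$ equals the maximum of $l(\delta^+(S))$ over all closed sets $S$.*

## 4 Encoding tests by budgeted uncertainty

In this section, we show that a budgeted set can impose any efficiently described family of decomposition tasks on a pool.

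**Definition 7 (Layered system).** Let $(N,A)$ be a digraph with layers $N_1,\dots,N_\ell$, all of whose arcs lead from one layer to the next. A *route* is a path with one node in every layer. A *layered system* consists of this digraph, an integer $q\ge1$, and a nonempty family of *tests* $T\subseteq N$, each of which is a union of $q$ node-disjoint routes.

A set $\mathcal Q$ of routes *serves* $T$ if there are weights $w\ge0$ such that $\sum_{Q\in\mathcal Q:\,v\in Q}w_Q$ equals $1$ for $v\in T$ and $0$ for $v\notin T$. Let $\pi_{\mathbb N}$ and $\pi_{\mathbb R}$ be the minimum sizes of a set that serves every test with integer and real weights, respectively.

Serving $T$ with integer weights means partitioning it into $q$ routes of $\mathcal Q$.

**Definition 8 (Description).** A *$(k,\sigma)$-description* of the tests consists of CNF formulas $\Phi_1,\dots,\Phi_k$ on disjoint sets of variables, each with at most $\sigma$ literal occurrences. Every $v\in N$ has its own variable $x_v$, which occurs in one of them, and further variables are allowed. The tests must be exactly the sets $\{v:x_v\text{ is true}\}$ arising from satisfying assignments of $\Phi_1\wedge\dots\wedge\Phi_k$.

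**Lemma 9.** *Given a layered system with a $(k,\sigma)$-description, one can construct in polynomial time an instance without upper bounds and an integer $W_0$. The instance has $|E|=O(|A|+k\sigma^2)$, and only one edge leaves $s$. All numbers, including $W_0$, are at most $(2k\sigma)^{O(k)}$. Moreover:*

*(a) There is a pool with $|\mathcal P|\le\pi_{\mathbb N}+2|E|$ and $W(\mathcal P)\le W_0$. If $\underline f,\bar f,\Gamma$ are multiplied by a positive integer $M$, the same pool satisfies $W(\mathcal P)\le MW_0$.*

*(b) Every test $T$ has a scenario $\xi^T$ such that $W_{\mathbb R}(\mathcal P,\xi^T)\ge W_0$ for all pools. If $W_{\mathbb R}(\mathcal P,\xi^T)=W_0$ for all $T$, then $|\mathcal P|\ge\pi_{\mathbb R}$. If $W(\mathcal P,\xi^T)=W_0$ for all $T$, then $|\mathcal P|\ge\pi_{\mathbb N}$.*

*Proof.* **Step 1: tests as cliques.** For each $v\in N$, add the clause $x_v\vee\neg x_v$ to the formula containing $x_v$. Call its positive and negative literal occurrences $v^+$ and $v^-$. Let $\kappa_i$ be the resulting number of clauses of $\Phi_i$, let $U_i$ be its set of literal occurrences, and put $U=\bigcup_iU_i$.

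Join two occurrences if they belong to different clauses of the same formula and are not complementary. Let $F$ be the set of these undirected edges, and let $F(X)$ be those with both ends in $X$.

Call $X\subseteq U$ *proper* if $X\cap U_i$ is a clique of size $\kappa_i$ for every $i$. A proper set consistently selects one literal from each clause. In particular, it contains exactly one of $v^+$ and $v^-$ for each $v$. The tests are exactly the sets $T(X)=\{v:v^+\in X\}$ with $X$ proper.

Define
$$\Lambda=|U|+|F|+1,\qquad \lambda_u=\Lambda^i\ \ (u\in U_i),\qquad D=\sum_{i=1}^k\kappa_i\Lambda^i,\qquad K=\sum_{i=1}^k\binom{\kappa_i}{2}.$$
Then
$$|F(X)|-|\lambda(X)-D|\ \begin{cases}=K&\text{if $X$ is proper,}\\ \le K-1&\text{otherwise.}\end{cases}\tag{1}$$
Indeed, if $\lambda(X)\ne D$, then $|\lambda(X)-D|\ge\Lambda>|F|$. If $\lambda(X)=D$, comparing digits in base $\Lambda$ gives $|X\cap U_i|=\kappa_i$ for all $i$. Thus $|F(X)|\le K$, with equality exactly if $X$ is proper.

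**Step 2: the network.** Let $B=q\ell$, which is the size of every test. The nodes are $s,o,t$, the elements of $U$ and $F$, and four nodes $a_v,b_v,c_v,d_v$ for each $v\in N$. The edges are as follows.

| Edges | Range | Lower bound |
|---|---|---|
| $(s,o)$ | | $0$ |
| $(o,u)$ | $u\in U$ | $B\lambda_u$ |
| $(u,t)$ | $u\in U$ | $\xi_u\in[0,2B\lambda_u]$ |
| $(u,h)$ | $u\in h\in F$ | $0$ |
| $(h,t)$ | $h\in F$ | $B$ |
| $(o,a_v)$, $e_v:=(b_v,c_v)$, $(d_v,t)$ | $v\in N$ | $1$ |
| $(a_v,b_v)$, $(c_v,d_v)$, $(a_v,v^+)$, $(v^-,d_v)$ | $v\in N$ | $0$ |
| *links* $(c_v,b_{v'})$ | $(v,v')\in A$ | $0$ |

Only the lower bounds $\xi_u$ are uncertain. Set
$$\Gamma=2BD,\qquad g_0=B(D+K),\qquad W_0=B\lambda(U)+g_0+|N|-B+q.$$
The graph is acyclic. The size bounds follow from $|U_i|\le3\sigma$ and $B\le|N|\le k\sigma$.

The edges $e_v$ on an $s$-$t$-path correspond to a path in $(N,A)$. If that path is a route, we say that the $s$-$t$-path *traces* it. Every route is traced by some $s$-$t$-path.

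Let $G^\circ$ be $G$ without the links. It has $|U|+2|F|$ paths that go from $o$ to $U$ and then to $t$, directly or through $F$. At most as many do so after first visiting some $a_v$, and $2|N|$ paths visit some $d_v$. In total, $G^\circ$ has at most $2|E|$ $s$-$t$-paths.

Consider a closed set $S\neq\{s\}$ in $G$ or $G^\circ$, and put $X=S\cap U$. Then $o\in S$ and $S\cap F\subseteq F(X)$. The lower bounds on $\delta^+(S)$ therefore sum to at most
$$B\lambda(U)+g(X)+\sum_{v\in N}\tau_v,\qquad\text{where}\quad g(X)=\xi(X)-B\lambda(X)+B|F(X)|,\tag{2}$$
with equality if $S\cap F=F(X)$. Here $\tau_v$ is the contribution of the edges $(o,a_v)$, $e_v$ and $(d_v,t)$. These lie on a common path, so $\tau_v\le1$.

**Step 3: proof of (a).** Choose $\pi_{\mathbb N}$ routes that serve all tests with integer weights. Let $\mathcal P$ consist of one path tracing each of them, together with all $s$-$t$-paths of $G^\circ$.

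Fix a scenario $\xi$. Since $\xi(X)\le2B\min\{D,\lambda(X)\}$, we have
$$g(X)\le B\big(D-|\lambda(X)-D|+|F(X)|\big).$$
By (1), $g(X)\le g_0$ for proper $X$, and $g(X)\le g_0-B$ otherwise. If $X\ne X'$ are both proper, then $\lambda(X\cap X')\le D-1$, and so
$$\xi(X)+\xi(X')=\xi(X\cup X')+\xi(X\cap X')\le2BD+2B(D-1).$$
This gives $g(X)+g(X')\le2(g_0-B)$. Consequently, there is a proper set $X^*$ such that
$$g(X^*)\le g_0\qquad\text{and}\qquad g(X)\le g_0-B\quad\text{for all }X\ne X^*.\tag{3}$$

Let $T=T(X^*)$. The edges $e_v$ with $v\in T$ can be covered by $q$ paths of $\mathcal P$ with weight one. Set the lower bounds of these edges to zero. We claim that the remaining bounds can be met in $G^\circ$ with total weight at most $W_0-q$. By Lemma 6, it suffices to bound (2) by $W_0-q$.

- If $X\ne X^*$, this follows from (3) and $\sum_v\tau_v\le|N|$.
- If $X=X^*$, consider $v\in T$. From $v^+\in S$ we get $a_v\in S$, and from $v^-\notin S$ we get $d_v\notin S$. As $e_v$ now has lower bound zero, $\tau_v=0$. Hence $\sum_v\tau_v\le|N|-B$, and the bound again follows from (3).

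Thus $W(\mathcal P,\xi)\le W_0$. The estimates of (2) did not use the integrality of $\xi$. For a scenario $\xi'$ of the scaled instance, apply them to $\xi'/M$, give the $q$ paths weight $M$, and apply Lemma 6 to the remaining scaled bounds.

**Step 4: proof of (b).** Write $T=T(X)$ with $X$ proper. Define $\xi^T_u=2B\lambda_u$ for $u\in X$ and $\xi^T_u=0$ otherwise. This uses exactly the budget $\Gamma$ and gives $g(X)=g_0$.

For $1\le j\le\ell$, let $S_j$ consist of $s$, $o$, $X$, $F(X)$, and the following nodes for each $v\in N_i$:

| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $v\in T$ | $a_v,b_v,c_v$ | $a_v,b_v$ | $a_v$ |
| $v\notin T$ | $a_v,b_v,c_v,d_v$ | $a_v,b_v,c_v,d_v$ | none |

The set $S_j$ is closed in $G$. Only three types of edges need an argument:

- If $v^+\in S_j$, then $v\in T$, so $a_v\in S_j$.
- If $d_v\in S_j$, then $v\notin T$, so $v^-\in X$.
- If a link $(c_v,b_{v'})$ has its head in $S_j$, then $v$ lies in a layer $i<j$, so $c_v\in S_j$.

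For this set, $\tau_v=1$ exactly if $v\notin T$ or $v\in T\cap N_j$. By (2), the lower bounds on $\delta^+(S_j)$ sum to $W_0$. Hence $W_{\mathbb R}(\mathcal P,\xi^T)\ge W_0$.

Now take feasible weights of total $W_0$. Every edge leaving any $S_j$ then carries exactly its lower bound. In particular, $e_v$ carries one unit for each $v\in T$.

Let $v\in T\cap N_{j+1}$. The edge $(a_v,b_v)$ and all links $(c_{v'},b_v)$ with $v'\notin T$ leave $S_j$, so they carry nothing. A path of positive weight through $e_v$ must therefore come from some $e_{v'}$ with $v'\in T\cap N_j$.

By induction, the paths of positive weight through the edges $e_v$ with $v\in T\cap N_\ell$ trace routes inside $T$. Their total weight is $q$. In every layer, this weight is distributed over $q$ edges that carry one unit each. Hence these routes serve $T$, with integer weights if the path weights are integers. Since each path traces at most one route, (b) follows. ∎

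Imposing the upper bound $W_0$ on the edge leaving $s$ limits the total weight to $W_0$. This gives the following consequence.

**Corollary 10.** *With this single finite upper bound, the instance of Lemma 9 satisfies*
$$\pi_{\mathbb N}\le\mathrm{LA}\le\pi_{\mathbb N}+2|E|+W_0\qquad\text{and}\qquad\pi_{\mathbb R}\le\mathrm{LA}_{\mathbb R}\le\mathrm{LA}.$$

**Example 11.** Take $\ell$ layers of two nodes each, all arcs between consecutive layers, and $q=1$. Let every route be a test. This system has a $(1,4\ell)$-description, so $|E|$ and $W_0$ are polynomial in $\ell$. In the instance of Corollary 10 we have $\mathrm{MA}\le2W_0$, whereas every feasible pool for LA has at least $2^\ell$ paths.

## 5 The less adjustable formulation

### 5.1 Two-prover games

A *game* $\mathcal G$ has a finite set $R$, question maps $\alpha_1,\alpha_2$ on $R$, and finite answer sets $\Sigma_1,\Sigma_2$. An element $r\in R$ is drawn uniformly, and player $j$ answers after seeing only $\alpha_j(r)$. Whether the players win is determined by the two questions and the two answers. The maximum winning probability is $\operatorname{val}(\mathcal G)$. The game $\mathcal G^k$ has the set $R^k$, coordinatewise questions and answers, and is won if all $k$ coordinates are won.

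Fix a NEXP-complete language. Throughout this section, $n$ is the length of an input to it and is assumed to be sufficiently large. We use two known results. The first is the theorem $\mathrm{NEXP}=\mathrm{PCP}(\mathrm{poly},O(1))$, with each check of the verifier written as a constant number of clauses.

**Theorem 12 ([16, 17]).** *There are $\eta>0$, a polynomial $\rho=\rho(n)\ge n$, and a polynomial-time algorithm that maps the input and an index $i\in\{0,1\}^\rho$ to a clause $C_i$ on three distinct variables, with the following property. For a yes-input, some assignment satisfies all $C_i$. For a no-input, every assignment violates $C_i$ for at least an $\eta$-fraction of the indices.*

**Theorem 13 (Raz [18]).** *If $\operatorname{val}(\mathcal G)\le1-\eta'$ with $\eta'>0$, then $\operatorname{val}(\mathcal G^k)\le2^{-\gamma k}$ for all $k$. Here $\gamma>0$ depends only on $\eta'$, $|\Sigma_1|$ and $|\Sigma_2|$.*

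Call $(r_1,r_2,r)\in R^3$ *compatible* if $\alpha_1(r_1)=\alpha_1(r)$ and $\alpha_2(r_2)=\alpha_2(r)$.

**Lemma 14.** *Let lists $L_j(r)\subseteq\Sigma_j$ be given for $r\in R$ and $j=1,2$. Suppose that for every compatible triple, some pair in $L_1(r_1)\times L_2(r_2)$ wins on $r$. Then*
$$\sum_{r\in R}\big(|L_1(r)|+|L_2(r)|\big)\ge\frac{2|R|}{\sqrt{\operatorname{val}(\mathcal G)}}.$$

*Proof.* All lists are nonempty, since $(r,r,r)$ is compatible. On question $y$, let player $j$ answer uniformly from a shortest list $L_j(r')$ with $\alpha_j(r')=y$. On $r$, the players win with probability at least
$$\frac1{|L_1(r)|\,|L_2(r)|}\ge\frac4{(|L_1(r)|+|L_2(r)|)^2}.$$
The average over $r$ is at most $\operatorname{val}(\mathcal G)$. The claim follows from the convexity of $x\mapsto x^{-2}$. ∎

### 5.2 Integer weights

A test can require that routes pass through distinct nodes of a prescribed set. We therefore first construct a game with this type of winning condition.

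The answers are the five colors $1,2,3,\top,\bot$. For a clause index $i$ and $j\in\{1,2,3\}$, let $j'$ be the cyclic successor of $j$. Let $x$ be the variable of the $j$-th literal of $C_i$, let $\theta\in\{\top,\bot\}$ be the value that makes this literal true, and let $\bar\theta$ be the other value. Using three new vertices, form the following path, whose edges carry *palettes* of three colors:
$$i\ \overset{\{1,2,3\}}{\longleftrightarrow}\ y_{ij}\ \overset{\{j,j',\bar\theta\}}{\longleftrightarrow}\ z_{ij}\ \overset{\{j',\top,\bot\}}{\longleftrightarrow}\ x\ \overset{\{j,\top,\bot\}}{\longleftrightarrow}\ z'_{ij}.$$
The union of these paths is a simple bipartite graph, with the variables and the vertices $y_{ij}$ on one side.

In the *coloring game*, $R$ is the edge set of this graph, so $|R|=12\cdot2^\rho$. Each player is responsible for one side and sees the corresponding endpoint of $r$. They win if they name distinct colors from the palette of $r$.

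**Lemma 15.** *The coloring game has value $1$ for yes-inputs and at most $1-\eta/12$ for no-inputs.*

*Proof.* Given a satisfying assignment, color each variable by its value and each $i$ by the position $j^*$ of a true literal. Color $(y_{ij},z_{ij})$ by $(j',\bar\theta)$ if $j=j^*$ and by $(j,j')$ otherwise. Color $z'_{ij}$ by $j$. This wins on every edge.

Conversely, given any coloring, set a variable to true exactly if its color is $\top$. Suppose that all twelve edges of clause $i$ are won. Intersecting palettes shows that $y_{ij}$, $z_{ij}$ and $x$ have colors in $\{j,j'\}$, $\{j',\bar\theta\}$ and $\{\top,\bot\}$, respectively. Let $j$ be the color of $i$. Then $y_{ij}$ has color $j'$, so $z_{ij}$ has color $\bar\theta$, and so $x$ has color $\theta$. Thus $C_i$ is satisfied. Every violated clause therefore causes a lost edge. ∎

**Theorem 16.** *LA is NEXP-complete. For every $\varepsilon>0$, it is NEXP-hard to approximate within $2^{|E|^{1-\varepsilon}}$, even on feasible instances with only one finite upper bound.*

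*Proof.* Membership is Lemma 5. For hardness, consider the $k$-fold repetition of the coloring game, and encode the elements of $R$ by $\rho+4$ bits. We build a layered system with $q=3$.

The system begins with $k(\rho+4)$ *label layers*. Each has six nodes, one for every combination of a *lane* in $\{1,2,3\}$ and a bit. Nodes in consecutive label layers are joined whenever they have the same lane. These layers are followed by $k$ *color layers*. Each has one node per color and receives all possible arcs from the preceding layer. A route is thus a triple consisting of a lane, a label, and a vector of $k$ colors.

There is one test for each compatible triple $(r_1,r_2,r)\in(R^k)^3$. It contains the nodes spelling $r_1$, $r_2$ and $r$ in lanes 1, 2 and 3. In the $i$-th color layer, it contains the palette of the $i$-th coordinate of $r$. This set is a union of three disjoint routes.

The conditions on a test split into $k$ independent conditions, one per coordinate, and each can be checked in time polynomial in $n$. Writing them as CNF formulas with auxiliary variables gives a $(k,\sigma)$-description in which $\sigma=n^{O(1)}$ is independent of $k$.

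For a yes-input, fix a coloring that always wins. For every $r\in R^k$, take three routes with label $r$. The route in lane 1 uses the colors of $\alpha_1(r)$, the route in lane 2 uses those of $\alpha_2(r)$, and the route in lane 3 uses the remaining color of each palette. By compatibility, every test is partitioned by three of these routes. Hence $\pi_{\mathbb N}\le3|R|^k$.

For a no-input, let $\mathcal Q$ serve all tests with integer weights. Let $L_j(r)$ be the set of color vectors of its routes with lane $j$ and label $r$. In a partition of the test $(r_1,r_2,r)$, the routes in lanes 1 and 2 use distinct colors from each palette of $r$, so they win on $r$. Lemmas 14 and 15 and Theorem 13 give $\pi_{\mathbb N}\ge2|R|^k\,2^{\gamma k/2}$ for a constant $\gamma>0$.

Now apply Corollary 10. We have $|E|\le kn^{p_0}$ for a constant $p_0$. Choose $k=n^p$, where the positive integer $p$ satisfies $(p+p_0)(1-\varepsilon)<p$. Then $W_0=2^{O(k\log n)}$, and therefore $2|E|+W_0\le2^{kn}\le|R|^k$. We obtain
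$$\mathrm{LA}\le4|R|^k\ \text{ for yes-inputs},\qquad\mathrm{LA}\ge2|R|^k\,2^{\gamma k/2}\ \text{ for no-inputs}.$$
Since $|E|^{1-\varepsilon}=o(k)$, the ratio exceeds $2^{|E|^{1-\varepsilon}}$. ∎

The exponent is nearly optimal. The pool of all paths minimizes $W(\mathcal P)$ and has at most $2^{|E|}$ members, so it is a $2^{|E|}$-approximation whenever the optimum is nonzero.

**Corollary 17.** *Let $\varepsilon>0$. No polynomial-time algorithm computes a number between $\mathrm{LA}$ and $2^{|E|^{1-\varepsilon}}\mathrm{LA}$ for every feasible instance. Nor can such an algorithm produce a mixed-integer linear program whose minimum lies in this range.*

*Proof.* Deciding whether the minimum of a mixed-integer linear program is at most a given number is in NP. By Theorem 16, either algorithm would thus imply NEXP = NP. This contradicts the nondeterministic time hierarchy theorem [23]. ∎

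The hardness does not depend on large lower bounds.

**Corollary 18.** *For some $c>0$, LA is NEXP-hard to approximate within $2^{|E|^c}$ even if $\underline f,\bar f\in\{0,1\}^E$ and only one upper bound is finite.*

*Proof.* Use $k=n$ in the preceding construction, but pass the conjunction of the $k$ formulas to Lemma 9 as a single formula. All numbers are then polynomial in $n$. Replace each edge with $\bar f_e>1$ by $\bar f_e$ parallel copies. Their lower bounds are $1$ if $e$ was certain and range over $\{0,1\}$ otherwise.

Steps 3 and 4 of Lemma 9 remain valid when $\xi_u$ denotes the sum over the copies. The only change is the number of paths in $G^\circ$, which stays polynomial because each has at most six edges. The gap is $2^{\gamma n/2-1}$, and $|E|=n^{O(1)}$. ∎

### 5.3 Real weights

With real weights, the preceding tests can be served by mixing colors. We therefore need tests that no mixture of inconsistent answers can pass.

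**Lemma 19.** *There is a constant $\gamma>0$ for which the following holds. From the input, one can compute in polynomial time a layered system with a $(1,n^{O(1)})$-description and an integer $Y_0\ge2^n$ such that $\pi_{\mathbb N}\le2Y_0+n^{O(1)}$ for yes-inputs and $\pi_{\mathbb R}\ge2Y_0\,n^{\gamma/2}$ for no-inputs.*

*Proof.* We use the clause-variable game. Player 1 receives a random clause index and names one of the seven assignments satisfying that clause. Player 2 receives a random variable of the clause and names its value. They win if they agree. The value is $1$ for yes-inputs and at most $1-\eta/3$ for no-inputs.

Repeat this game $\lceil\log_2n\rceil$ times, and let $R,\Sigma_1,\Sigma_2$ refer to the repeated game. By Theorem 13, its value for no-inputs is at most $n^{-\gamma}$. For each $r$, there is a map $\varphi_r:\Sigma_1\to\Sigma_2$ such that $(z_1,z_2)$ wins exactly if $\varphi_r(z_1)=z_2$. Let $\Sigma$ be the disjoint union of $\Sigma_1$ and $\Sigma_2$, with a fixed linear order. Put $q=|\Sigma|=O(n^3)$ and $Y_0=|R|$.

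The system has label layers with lanes 1 and 2, as before. For each two-element set $\{z,z'\}\subseteq\Sigma$, there is also a *pair lane*, which is a path with one node in each label layer. The last layer is $\Sigma$. The final nodes of lane $j$ have arcs to all of $\Sigma_j$, and the pair lane $\{z,z'\}$ has arcs to $z$ and $z'$.

A test is given by a compatible triple $(r_1,r_2,r)$ and a set $\emptyset\ne I\subsetneq\Sigma_2$. Put
$$Z=\varphi_r^{-1}(I)\cup(\Sigma_2\setminus I).$$
Both $Z$ and $\Sigma\setminus Z$ are nonempty. The test consists of

- the nodes spelling $r_1$ in lane 1 and $r_2$ in lane 2,
- the $|Z|-1$ pair lanes of consecutive elements of $Z$,
- the $q-|Z|-1$ pair lanes of consecutive elements of $\Sigma\setminus Z$,
- and the whole last layer.

The pair lanes of $Z$ can be matched to $Z\setminus\{z\}$ for any $z\in Z$, and likewise for $\Sigma\setminus Z$. If $\varphi_r(z_1)=z_2$, then exactly one of $z_1,z_2$ lies in $Z$. The routes $(1,r_1,z_1)$ and $(2,r_2,z_2)$ then extend to a partition of the test into $q$ routes. In particular, every test has the form required by Definition 7. Given $(r_1,r_2,r,I)$, a test can be verified in polynomial time, which yields the description.

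For a yes-input, take the $2|R|$ routes given by strategies that always win, together with all $q(q-1)$ routes through pair lanes. By the preceding paragraph, they serve every test with integer weights.

For a no-input, let $\mathcal Q$ serve all tests with real weights. Let $L_j(r)$ be the set of last nodes of its routes with lane $j$ and label $r$. These lists are nonempty. Suppose that for some compatible triple, $L_1(r_1)\times L_2(r_2)$ contains no pair that wins on $r$. Then $I=\varphi_r(L_1(r_1))$ is nonempty and disjoint from $L_2(r_2)$. It therefore defines a test in which both lists lie inside $Z$.

When this test is served, lanes 1 and 2 and the $|Z|-1$ pair lanes of $Z$ each send one unit into $Z$. This gives $|Z|+1$ units, although $Z$ must receive exactly $|Z|$. This contradiction shows that Lemma 14 applies, and so $|\mathcal Q|\ge2|R|\,n^{\gamma/2}$. ∎

**Theorem 20.** *$\mathrm{LA}_{\mathbb R}$ is NEXP-complete and NEXP-hard to approximate within $|E|^c$ for some $c>0$.*

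*Proof.* Apply Corollary 10 to the system of Lemma 19. Both $|E|$ and $W_0$ are polynomial in $n$. Thus $\mathrm{LA}_{\mathbb R}\le3Y_0$ for yes-inputs and $\mathrm{LA}_{\mathbb R}\ge2Y_0n^{\gamma/2}$ for no-inputs. Membership is Lemma 5. ∎

The next result shows that this factor cannot be made superpolynomial unless EXP = NEXP. In this sense, the exponential gap of Theorem 16 is due to the integrality of the weights.

**Theorem 21.** *An $O(|E|^2)$-approximate solution to $\mathrm{LA}_{\mathbb R}$ can be computed in deterministic time $2^{L^{O(1)}}$, where $L$ is the encoding length of the instance.*

*Proof.* Let $\mathcal A$ be the pool of all paths. For $z\in\mathbb R^E$, put $H_z=\{P\in\mathcal A:z(P)>0\}$, and let $\mathcal H$ be the family of these sets. An arrangement of at most $2^{|E|}$ hyperplanes in $\mathbb R^E$ has $2^{O(|E|^2)}$ faces, so $|\mathcal H|\le2^{O(|E|^2)}$.

We can list $\mathcal H$ in exponential time by adding one path at a time and testing the resulting sign patterns by linear programming. We can also compute all values $\omega(H)=W_{\mathbb R}(\mathcal A\setminus H)$, using one linear program per scenario. We claim that every pool satisfies
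$$W_{\mathbb R}(\mathcal P)=\max\{\omega(H):H\in\mathcal H,\ H\cap\mathcal P=\emptyset\}.\tag{4}$$

The inequality "$\ge$" holds because enlarging a pool cannot increase $W_{\mathbb R}$. For the converse, take a real number $\beta<W_{\mathbb R}(\mathcal P)$ and a scenario $\xi$ with $W_{\mathbb R}(\mathcal P,\xi)>\beta$. The real $s$-$t$-flows of value at most $\beta$ that meet the bounds in this scenario form a polytope $C$. It is disjoint from the cone generated by the incidence vectors of $\mathcal P$.

Hence some linear function $z$ is nonpositive on this cone and positive on $C$, where we take $z=0$ if $C$ is empty. Then $H_z\cap\mathcal P=\emptyset$. Moreover, the cone generated by $\mathcal A\setminus H_z$ also misses $C$, so $\omega(H_z)>\beta$. As $\mathcal H$ is finite, (4) follows.

For each finite value $\beta$ of $\omega$, use the greedy algorithm to find a pool that meets every $H$ with $\omega(H)>\beta$. These sets are nonempty, because $\omega(\emptyset)\le\beta$. By (4), the resulting pool has $W_{\mathbb R}\le\beta$. Return the best pool found.

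If $\mathcal P^*$ is optimal, then (4) shows that $\beta=W_{\mathbb R}(\mathcal P^*)$ is among the values tried and that $\mathcal P^*$ is a hitting set for this value. The greedy pool then has at most $(1+\ln|\mathcal H|)\,|\mathcal P^*|=O(|E|^2)\,|\mathcal P^*|$ paths [24]. ∎

### 5.4 Instances without upper bounds

Without upper bounds, the strictly robust problem can be solved in polynomial time for either of the two objective terms alone [1]. We now show that dropping the upper bounds does not lower the complexity of LA. The idea is to make every excess over $W_0$ more expensive than the entire intended pool.

**Theorem 22.** *LA and $\mathrm{LA}_{\mathbb R}$ are NEXP-complete even without upper bounds.*

*Proof.* Apply Lemma 9 to the system of Lemma 19, and multiply $\underline f,\bar f,\Gamma$ by $M=(3Y_0+1)\,|E|!$. This number has polynomial encoding length. Put $\Theta=3Y_0+MW_0$. For a yes-input, Lemma 9(a) gives $\mathrm{LA}_{\mathbb R}\le\mathrm{LA}\le\Theta$.

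For a no-input, suppose that $|\mathcal P|+W_{\mathbb R}(\mathcal P)\le\Theta$. Each $M\xi^T$ is a scenario, and
$$W_{\mathbb R}(\mathcal P,M\xi^T)=M\,W_{\mathbb R}(\mathcal P,\xi^T)\ge MW_0.$$
Thus $|\mathcal P|\le3Y_0<\pi_{\mathbb R}$. By Lemma 9(b), some test satisfies $W_{\mathbb R}(\mathcal P,\xi^T)>W_0$.

This value is the finite optimum of a covering linear program with $|E|$ constraints, a 0/1 matrix, unit costs, and an integer right-hand side. By Cramer's rule, it is a fraction with denominator at most $|E|!$. It is therefore at least $W_0+1/|E|!$. This gives $W_{\mathbb R}(\mathcal P)\ge MW_0+3Y_0+1>\Theta$, a contradiction. Hence $\mathrm{LA}\ge\mathrm{LA}_{\mathbb R}>\Theta$. ∎

## 6 The more adjustable formulation

For comparison, we show that MA stays on the second level of the polynomial hierarchy. We use the three-node network of [2] and the following problem, which is $\Sigma_2^p$-complete by [25, Theorem 6]. Given positive integers $m_1,\dots,m_n$, a target $b$ and a number $\Gamma$, is there a set $J$ of at most $\Gamma$ indices that meets every index set $I$ with $m(I)=b$?

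**Theorem 23.** *MA is $\Pi_2^p$-complete, even on networks with three nodes.*

*Proof.* Every integer flow decomposes into at most $|E|$ integer-weighted paths. So $\mathrm{MA}\le\Theta$ holds exactly if, for some $Y\in\{0,\dots,|E|\}$, every scenario has a solution with at most $Y$ paths and total weight at most $\Theta-Y$. This is a disjunction of polynomially many $\Pi_2^p$ statements, which proves membership.

For hardness, let $\bar m=\sum_im_i$ and $M=\Gamma+1$. We may assume that $0<b<\bar m$ and $\Gamma\le n$. Take $n$ parallel edges from $s$ to a node $o$, with lower bounds in $[Mm_i,Mm_i+1]$ and no upper bounds. Take two edges from $o$ to $t$, with lower bounds zero and upper bounds $Mb$ and $M(\bar m-b)+\Gamma$. With budget $\Gamma$, a scenario corresponds to the set $J$ of raised lower bounds, where $|J|\le\Gamma$.

Every solution has $Y\ge n$ and $W\ge M\bar m+\Gamma$. If only $n$ paths are used, each edge from $s$ to $o$ lies on exactly one of them, whose weight may be reduced to the lower bound. Hence $\mathrm{MA}\le n+M\bar m+\Gamma$ holds exactly if every $J$ admits a set $I$ of paths using the first edge into $t$ such that
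$$M\,m(I)+|I\cap J|\le Mb\qquad\text{and}\qquad M(\bar m-m(I))+|J\setminus I|\le M(\bar m-b)+\Gamma.$$
Since $M>\Gamma$, these inequalities are equivalent to $m(I)=b$ and $I\cap J=\emptyset$. The bound on MA therefore holds exactly if no blocking set $J$ exists. ∎

## 7 Conclusions

Under budgeted uncertainty, the three robustness concepts of [1] are now classified as follows. The first row follows from the reduction to a single scenario in [1].

| Formulation | Fixed in advance | Complexity |
|---|---|---|
| strict | paths and weights | NP-complete |
| LA | paths | NEXP-complete |
| MA | number of paths | $\Pi_2^p$-complete |

The intermediate degree of adjustability thus leads to the largest complexity class. Any efficiently constructible formulation of LA, even an approximate one, must restrict the instances or change the problem, for example by limiting the pool size, sampling the scenarios, or relaxing the bounds.

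These are worst-case results on specially constructed networks. It remains open whether they hold for series-parallel networks or networks of bounded width. For real weights, it also remains to locate the threshold of NEXP-hardness between $|E|^c$ and $O(|E|^2)$.
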